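# Learning Constant-Depth Networks on the Sphere at the Price of One Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Kanade, Klivans and Thaler learn a ReLU under any distribution on the sphere, with arbitrary labels, in time $2^{O(1/\epsilon)}n^{O(1)}$. For weight-bounded networks with $D$ hidden layers, their bound is $2^{O(1/\epsilon^D)}n^{O(1)}$. We determine how far their method can be pushed: the right bound is $2^{\Theta(1/\epsilon)}$ at every fixed depth, with no logarithmic factor in the exponent.

For the upper bound, we approximate every such network, of any width and with any Lipschitz activations, by a polynomial of degree $O(1/\epsilon)$ and weight $2^{O(1/\epsilon)}$. For the lower bound, we show that no feature map and no correlational query algorithm does better, even for one ReLU. We also construct one fixed Lipschitz activation for which no statistical query algorithm does better.

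## 1 Introduction

Let $\mathcal F_D$ be the class of networks on the unit sphere $\mathbb S^{n-1}$ with $D$ hidden layers and 1-Lipschitz activations that vanish at zero. Weight vectors have Euclidean norm at most 1 in the first layer and $\ell_1$ norm at most 1 in later layers. The width is unrestricted. Up to scaling, these are the weight-bounded networks of Goel, Kanade, Klivans and Thaler [9].

The learner in [9] replaces each activation by a polynomial of degree about $1/\epsilon$ and then runs a kernel method. Degrees multiply under composition. So the learner runs in polynomial time down to $\epsilon\approx1/\log n$ for one ReLU, but only down to $\epsilon\approx(\log n)^{-1/D}$ for a network.

**Problem 1.1.** For fixed $D$, to what accuracy can $\mathcal F_D$ be learned in polynomial time? How much of the loss with depth is necessary?

### 1.1 Our Contributions

None of the loss in the dependence on $\epsilon$ is necessary. In this introduction we suppress the parameters of the loss function and the failure probability.

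**Theorem 1.2.** Fix $D$. Every $f\in\mathcal F_D$ is uniformly within $\epsilon$ of a polynomial of degree $O(1/\epsilon)$ whose norm for the multinomial kernel is $2^{O(1/\epsilon)}$. Hence $\mathcal F_D$ is agnostically learnable under any distribution in time $2^{O(1/\epsilon)}n^{O(1)}$. Its nonnegative members are reliably learnable in the same time.

The constants depend only on $D$. Thus networks of any constant depth are learnable in polynomial time throughout the range $\epsilon=\Omega(1/\log n)$ that [9] obtained for a single ReLU.

### 1.2 Hardness

**Theorem 1.3.** A feature map that uniformly $\epsilon$-approximates every ReLU needs dimension and norm $2^{\Omega(1/\epsilon)}$. Distribution-free agnostic learning of a ReLU from correlational queries has complexity $2^{\Omega(1/\epsilon)}$.

**Theorem 1.4.** There is a 1-Lipschitz activation $\sigma_*$, independent of $n$ and $\epsilon$, such that agnostically learning one neuron $\sigma_*(w\cdot x)$ has statistical query complexity $2^{\Omega(1/\epsilon)}$.

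Both bounds hold in dimension $O(1/\epsilon^2)$, so a factor $n^{O(1)}$ cannot absorb them. They show that the degree and norm in Theorem 1.2 have optimal order, and that statistical query algorithms cannot learn $\mathcal F_D$ in polynomial time when $\epsilon=o(1/\log n)$. For the ReLU activation itself, we claim optimality only in the two models of Theorem 1.3.

### 1.3 Techniques and Related Work

To our knowledge, the bound in [9] is the best published one for $\mathcal F_D$. Zhang, Lee, Wainwright and Jordan [20] train such networks properly, in time $\exp(\tilde O(\epsilon^{-2D-2}))$.

The closest work in spirit is on quantum Monte Carlo. An $\ell_1$-bounded network is a nested expectation. Blanchet, Hamoudi, Szegedy and Wang [3] and Sun, Wang and Blanchet [19] estimate nested expectations of fixed depth with $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ quantum queries. Through the polynomial method [2], this suggests a degree bound of the same form. We share their multilevel decomposition. However, any unbounded extra factor in our exponent would make the running time superpolynomial at $\epsilon=1/\log n$.

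We measure a function by its commutator with an operator $N$, the logarithm of the kernel norm. A related use of commutators with a degree grading appears in [15]. The obstacle is that Lipschitz functions do not preserve commutator bounds. Even for $|t|$ the loss is unbounded, as Aleksandrov and Peller [1] quantify sharply, so a layer-by-layer estimate does not give Theorem 1.2.

Our main step is to average $N$ over conjugations by random phases drawn from the network itself. After this averaging, the commutator approximately obeys the ordinary chain rule. The proof combines Mecke's identity for Poisson samples [14] with a law of large numbers in a Schatten class. We then recover $f$ from coarse approximations to $e^{iaf}$, as in Kitaev's phase estimation [12].

The lower bounds build on established methods. Theorem 1.3 lifts a univariate dual witness in the manner of Sherstov's pattern matrix method [17]. See [7, 10] for the connection to correlational queries, and [6] for kernel lower bounds for halfspaces. Theorem 1.4 uses the hardness of parities [11]. Oscillating activations are a known source of hardness [18]; here one activation serves all accuracies at the optimal rate.

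## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the supremum norm on the sphere. For $1\le p\le2$, $\|\cdot\|_p$ is the norm of the Schatten class $S_p$, that is, the $\ell_p$ norm of the singular values. The entrywise product of matrices is $A\circ B$. Constants in $O(\cdot)$ and in $\mathrm{poly}(K)=K^{O(1)}$ depend only on the depth.

### 2.2 Concept Classes

**Definition 2.1.** Let $\mathcal F_0=\{x\mapsto w\cdot x:|w|\le1\}$. Let $\mathcal F_{j+1}$ consist of the finite sums $\sum_i\gamma_i\sigma_i(h_i)$, where $\sum_i|\gamma_i|\le1$, each $h_i\in\mathcal F_j$, and each $\sigma_i:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\sigma_i(0)=0$.

These functions map the sphere into $[-1,1]$. If $\sigma$ is 1-Lipschitz and $\sigma(0)=0$, the class $\mathcal N[\sigma,D,W,M]$ of [9] lies in $MW^D\mathcal F_D$, because $t\mapsto\sigma(Rt)/R$ is again an admissible activation. We write $\sigma_{\rm relu}(t)=\max(0,t)$.

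### 2.3 Learning Models

An *agnostic* learner outputs, with probability $1-\delta$, a hypothesis whose expected loss is within $\epsilon$ of the best concept's.

In the *reliable* model of [9], labels lie in $[0,1]$. The hypothesis $h$ must satisfy $\Pr[h(x)\ne0,\ y=0]\le\epsilon$. Its loss on positively labeled points must be within $\epsilon$ of that of every concept with no false positives.

As in [9], the loss is convex in the prediction, does not decrease as the prediction moves away from the label, and is $L$-Lipschitz and $b$-bounded on the range of the concepts.

A *statistical query* of tolerance $\tau$ returns $\mathbb E\,\phi(x,y)$ to within $\tau$, for a function with $|\phi|\le1$. It is *correlational* if $\phi(x,y)=y\,\phi_1(x)$. A query learner has no other access to the distribution. If it makes $q$ queries of tolerance $\tau$ and succeeds with probability $2/3$, we call $q/\tau^2$ its complexity.

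### 2.4 Kernel Methods

**Definition 2.2.** A complex polynomial has *size at most $d$* if it can be written as $\sum_{j\le d}v_j\cdot x^{\otimes j}$ with $\sum_j|v_j|\le e^d$.

Sizes add under multiplication. A linear combination of polynomials of size $d$, with coefficients of total modulus $C\ge1$, has size at most $d+\ln C$. Conjugating, or taking the imaginary part, does not increase size. A real polynomial of size $d$ has norm at most $e^d$ for the multinomial kernel $\sum_{j\le d}(x\cdot x')^j$.

**Lemma 2.3 ([9, proofs of Theorems 3.2 and 3.5]).** Suppose every member of a class of $[-1,1]$-valued functions is uniformly within $\epsilon$ of a real polynomial of size $d\geq 1$. Then the class is agnostically learnable to error $O((L+1)\epsilon)$ in time $\mathrm{poly}(n,2^d,L,b,1/\epsilon,\log(1/\delta))$. If the functions are $[0,1]$-valued, the same holds for reliable learning.

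Indeed, an affine adjustment by $O(\epsilon)$ makes the polynomial take values in $[-1,1]$, or in $[0,1]$ in the reliable case. The cited proofs minimize empirical loss over a kernel ball and clip the result. They use nothing about the concept except the existence of such a polynomial in the ball.

### 2.5 A Law of Large Numbers for Matrices

For $1\le p\le2$, the Clarkson–McCarthy inequality [13] states that
$$\|A+B\|_p^p+\|A-B\|_p^p\le2\big(\|A\|_p^p+\|B\|_p^p\big).$$
By induction, $\mathbb E\|\sum_i\pm A_i\|_p^p\le\sum_i\|A_i\|_p^p$ for independent random signs. Symmetrization then gives, for i.i.d. matrices with $\|\Theta_i\|_{3/2}\le1$,
$$\mathbb E\Big\|\sum_{i=1}^m(\Theta_i-\mathbb E\Theta_i)\Big\|_{3/2}\le2m^{2/3}.\tag{1}$$

## 3 Approximating Networks by Low-Weight Polynomials

### 3.1 Overview of the Analysis

By the minimax theorem, it suffices to approximate in $L_2(\mu)$ for each finitely supported distribution $\mu$. We attach to $\mu$ a Hermitian matrix $N$ such that a bounded function whose commutator with $N$ has norm $d$ is close, to constant accuracy, to a polynomial of size $O(d)$.

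Let $f_r$ be the network $f$ with its activations smoothed at scale $2^{-r}$. We find a matrix within $O(2^r)$ of $N$ whose commutator with $f_r$ is $O(1)$. For $a\approx2^r$, this yields a constant-accuracy approximation to $e^{iaf}$ of size $O(a)$. Combining these approximations over dyadic $a$ gives the theorem.

### 3.2 The Logarithm of the Kernel Norm

Fix a probability distribution $\mu$ with finite support $\Omega\subset\mathbb S^{n-1}$. We identify a function $g$ on $\Omega$ with a diagonal matrix acting on $\mathbb C^\Omega$, so that $|g\sqrt\mu|=\|g\|_{L_2(\mu)}$. Define
$$\|g\|_H^2=\min\Big\{\sum_{j\ge0}2^j|v_j|^2:\ g(x)=\sum_{j\ge0}v_j\cdot x^{\otimes j}\text{ on }\Omega\Big\}.$$
This is the norm for the kernel of Shalev-Shwartz, Shamir and Sridharan [16], restricted to $\Omega$. It is a Hilbert norm, so there is a Hermitian matrix $N$ with
$$\|g\|_H=|e^Ng\sqrt\mu|\quad\text{for all }g.$$

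For a vector field $v:\Omega\to\mathbb C^n$, put
$$Y(v)=\sum_{i=1}^n[N,x_i]\,v_i.$$
If commutators obeyed the ordinary chain rule, $[N,g]$ would equal $Y(\nabla g)$. For $\Psi\in\mathbb C^\Omega$, let $\Psi v$ be the $\Omega\times n$ matrix with entries $\Psi(x)v_i(x)$.

**Lemma 3.1.** We have $|N\sqrt\mu|\le1$ and $|Y(v)\Psi|\le5\|\Psi v\|_{3/2}$. In particular, $\|Y(cw)\|\le5$ whenever $c$ is a scalar function with $|c|\le1$ and $w$ is a constant vector with $|w|\le1$.

*Proof.* Cauchy–Schwarz gives $|g(x)|\le\sqrt2\|g\|_H$, so every eigenvalue of $N$ is at least $-\ln\sqrt2$. Since $t^2\le e^{2t}$ for $t\ge-1/2$, we get $|N\sqrt\mu|\le\|1\|_H\le1$.

Tensoring each coefficient with $w\in\mathbb C^n$ shows that $\|(w\cdot x)g\|_H\le\sqrt2|w|\,\|g\|_H$. Together with the adjoint inequality, this gives
$$\|e^{\pm N}(w\cdot x)e^{\mp N}\|\le\sqrt2|w|.$$
For a matrix $\Theta$ with columns $\Theta_1,\dots,\Theta_n$, define
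$$T_z\Theta=\sum_ie^{zN}x_ie^{-zN}\Theta_i.$$
This family is analytic in $z$ and bounded on vertical strips. When $\operatorname{Re}z=0$, it has norm at most 1 on $S_2$, because $\sum_ix_i^2=1$. When $\operatorname{Re}z=\pm1$, it has norm at most $\sqrt2$ on rank-one matrices, and hence on $S_1$.

By Stein's interpolation theorem, $T_z$ has norm at most $\sqrt2$ on $S_p$, where $1/p=(1+|\operatorname{Re}z|)/2$. For $|z|\le1/3$ we have $p\ge3/2$, so the same bound holds on $S_{3/2}$. By Cauchy's estimate, the derivative $T_0'$ has norm at most $3\sqrt2<5$ there. Finally, $T_0'(\Psi v)=Y(v)\Psi$. ∎

### 3.3 Masks and Poisson Averaging

**Definition 3.2.** A *mask* is a matrix $\kappa(x,x')=\mathbb E[U(x)\overline{U(x')}]$, where $U$ is a random function from $\Omega$ to the unit circle. Its *cost* is $\|N-\kappa\circ N\|$.

Since $\kappa\circ Z=\mathbb E[UZU^*]$, masking does not increase the operator norm. It also commutes with left and right multiplication by functions. Mixtures of masks are masks, and cost is convex. The entrywise product of two masks, written $\kappa\kappa'$, is a mask, and
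$$\operatorname{cost}(\kappa\kappa')\le\operatorname{cost}(\kappa)+\operatorname{cost}(\kappa').$$
For a real function $g$, differentiating in $a$ gives
$$\|Z-e^{iag}Ze^{-iag}\|\le|a|\,\|[Z,g]\|.\tag{2}$$

**Definition 3.3.** Let $\mathcal C(T)$ be the convex hull of the pairs $(\kappa\circ Y(cw),\,cw)$, where $\kappa$ is a mask of cost at most $T$, $c:\Omega\to\mathbb C$ satisfies $|c|\le1$, and $w\in\mathbb R^n$ satisfies $|w|\le1$.

This set is compact, so it is also closed under continuous mixtures. If $(Z,v)\in\mathcal C(T)$, $|c|\le1$ and $\kappa$ is a mask, then
$$\|Z\|\le5,\qquad(Zc,cv)\in\mathcal C(T),\qquad(\kappa\circ Z,v)\in\mathcal C(T+\operatorname{cost}\kappa).\tag{3}$$

The terms that make up $Z$ may all carry different masks. The next lemma makes those differences negligible by applying one common mask.

**Lemma 3.4.** If $(Z,v)\in\mathcal C(T)$ and $K\ge1$, there is a mask $\kappa$ of cost at most $KT$ with
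$$\|\kappa\circ(Z-Y(v))\|\le15K^{-1/3}.$$

*Proof.* There is a random triple $(V,c,w)$ with $Z=\mathbb E[VY(cw)V^*]$ and $v=\mathbb E[cw]$, such that the mask $\kappa_V$ of $V$ has cost at most $T$. Let $P$ be Poisson with mean $K$. Draw $P$ independent copies of the triple, and put
$$U=V_1\cdots V_P,\qquad\hat v=\frac1K\sum_{i=1}^Pc_iw_i.$$
The mask of $U$ is $\kappa=\mathbb E\,\kappa_V^P$, with the power taken entrywise. Its cost is at most $T\,\mathbb EP=KT$.

Since $m\Pr[P=m]=K\Pr[P=m-1]$,
$$\mathbb E[UY(\hat v)U^*]=\sum_{m\ge1}\frac mK\Pr[P=m]\;\kappa_V^{m-1}\circ Z=\kappa\circ Z.$$
Therefore $\kappa\circ(Z-Y(v))=\mathbb E[UY(\hat v-v)U^*]$.

Apply this matrix to a unit vector $\Psi$. Although $U$ and $\hat v$ are dependent, multiplying the rows of a matrix by phases leaves its singular values unchanged. So Lemma 3.1 bounds the norm of the result by $5\,\mathbb E\|\Psi(\hat v-v)\|_{3/2}$. Each matrix $\Psi c_iw_i$ has rank at most one and norm at most 1. Conditioning on $P$ and using (1), we obtain
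$$\mathbb E\|\Psi(\hat v-v)\|_{3/2}\le\frac{2\,\mathbb EP^{2/3}}K+\mathbb E\Big|\frac PK-1\Big|\le3K^{-1/3}.\qquad∎$$

### 3.4 A Chain Rule for Networks

Let $J$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. For an integer $r\ge0$, let $\sigma_r$ be the convolution of an activation $\sigma$ with $2^rJ(2^rt)$. Then $|\sigma_r-\sigma|=O(2^{-r})$ and $|\sigma_r'|\le1$. The Fourier transform of $\sigma_r'$ is supported in $[-2^r,2^r]$.

Given a network $h\in\mathcal F_j$, let $h_r$ be obtained by smoothing every activation in this way. Set $h_r=0$ for $r<0$, and let $\Delta_rh=h_r-h_{r-1}$. For $r\ge0$,
$$\|h-h_r\|_\infty=O(2^{-r}),\qquad\|\Delta_rh\|_\infty=O(2^{-r}).$$
Gradients are taken in $\mathbb R^n$. Expanding $\nabla h_r$ over the paths of the network shows that
$$(Y(\nabla h_r),\nabla h_r)\in\mathcal C(0).\tag{4}$$

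Call a pair *$(r,K)$-tame* if it lies in $\mathrm{poly}(K)\cdot\mathcal C(2^r\mathrm{poly}(K))$.

**Lemma 3.5.** For every $j\geq 0$, the following hold for all $h\in\mathcal F_j$, $r\ge0$ and $K\ge2$, with constants depending only on $j$.

- **(A$_j$)** There is a matrix $Z$ such that $(Z,\nabla\Delta_rh)$ is $(r,K)$-tame and $\|[N,\Delta_rh]-Z\|=O(1/K)$.
- **(B$_j$)** There is a mask $\kappa$ of cost at most $2^r\mathrm{poly}(K)$ with $\|\kappa\circ([N,h_r]-Y(\nabla h_r))\|=O(1/K)$.

Statement (B) is the chain rule we want, but its mask depends on $h$. Statement (A) is the form that survives averaging over arbitrarily many units.

*Proof.* Statement (A$_0$) holds because $\Delta_0h=w\cdot x$ and the other increments vanish.

**Step 1: (A$_j$) implies (B$_j$).** Combine (A$_j$) with Lemma 3.4, taking the parameter of that lemma to be a sufficiently large power of $K$. This gives a constant $\beta\ge1$ such that, for every $s\ge0$ and $K\ge2$, some mask $\kappa_{s,K}$ of cost at most $2^sK^\beta$ satisfies
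$$\|\kappa_{s,K}\circ([N,\Delta_sh]-Y(\nabla\Delta_sh))\|=O(1/K).$$
Take $K_s=K2^{(r-s)/(2\beta)}$ and $\kappa=\prod_{s=0}^r\kappa_{s,K_s}$. The cost of $\kappa$ is at most
$$2^rK^\beta\sum_{s\le r}2^{-(r-s)/2}=O(2^rK^\beta).$$
Since $h_r=\sum_{s=0}^r\Delta_sh$, the total error is $\sum_sO(1/K_s)=O(1/K)$.

It remains to derive (A$_{j+1}$) from (A$_j$) and (B$_j$). The sets $\mathcal C(T)$ are convex and symmetric, so it suffices to treat one unit $g=\sigma(h)$ with $h\in\mathcal F_j$. Here $g_r=\sigma_r(h_r)$.

**Step 2: a cheap mask for the input of the unit.** Let the cost in (B$_j$) be at most $2^rK^{\beta'}$, and put $m=\lceil(4\beta'+1)\log_2K\rceil$. Apply (B$_j$) at level $r-m$ with parameter $K^4$. This gives a mask $\kappa_1$ of cost at most $2^r/K$. If $r<m$, let $\kappa_1$ be the all-ones mask.

For the at most $m$ levels $s\ge0$ with $r-m<s\le r$, let $Z_s$ be given by (A$_j$) with parameter $K^4$. Put
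$$Z_*=Y(\nabla h_{r-m})+\sum_sZ_s.$$
By (4), the pair $(Z_*,\nabla h_r)$ is $(r,K)$-tame. Also,
$$\|\kappa_1\circ([N,h_r]-Z_*)\|=O(m/K^4)=O(K^{-3}).\tag{5}$$

Statement (A$_j$) with parameter 2 gives $\|[N,\Delta_sh]\|=O(1)$ for every $s$. By (4) and the choice of $\kappa_1$, we also have $\|\kappa_1\circ[N,h_{r-m}]\|=O(1)$. Hence
$$\|[\kappa_1\circ N,h_r]\|=O(m)=O(K).$$
Let $e_a$ be the mask $e^{ia(h_r(x)-h_r(x'))}$. Applying (2) to $\kappa_1\circ N$ gives
$$\operatorname{cost}(e_a\kappa_1)\le2^r/K+O(|a|K).\tag{6}$$

**Step 3: passing through the activation.** Put $\alpha=2^r/K^2$ and
$$\lambda(u)=\Big(\frac{\sin(\alpha u/2)}{\alpha u/2}\Big)^2.$$
This is the characteristic function of a distribution on $[-\alpha,\alpha]$, and $\int\lambda=2\pi/\alpha$. Thus
$$\kappa(x,x')=\lambda(h_r(x)-h_r(x'))\,\kappa_1(x,x')$$
is a mixture of the masks $e_a\kappa_1$ with $|a|\le\alpha$. By (6), its cost is $O(2^r/K)$.

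The divided difference
$$q_t(u)=\frac{\sigma_r(t+u)-\sigma_r(t)}u=\int_0^1\sigma_r'(t+su)\,ds$$
is bounded by 1. As a function of $u$, its Fourier transform is supported in $[-2^r,2^r]$. Fourier inversion therefore gives
$$\lambda(u)q_t(u)=\int_{|a|\le2^{r+1}}e^{iau}c(a,t)\,da,\qquad|c(a,t)|\le1/\alpha.$$
Setting $u=0$ shows that $\int c(a,t)\,da=\sigma_r'(t)$. Moreover, $\int\sup_t|c(a,t)|\,da\le4K^2$.

Take $t=h_r(x')$ and $u=h_r(x)-h_r(x')$. The $(x,x')$ entry of $[N,g_r]$ is $q_t(u)$ times the same entry of $[N,h_r]$. Consequently,
$$\kappa\circ[N,g_r]=\int\big((e_a\kappa_1)\circ[N,h_r]\big)\,c(a,h_r)\,da.$$
Let $Z$ be this integral with $Z_*$ in place of $[N,h_r]$. By (5),
$$\|\kappa\circ[N,g_r]-Z\|\le4K^2\cdot O(K^{-3})=O(1/K).\tag{7}$$
Since $\int c(a,h_r)\nabla h_r\,da=\nabla g_r$, properties (3) and (6) show that $(Z,\nabla g_r)$ is $(r,K)$-tame.

**Step 4: removing the masks.** Let $\kappa'$ and $Z'$ be given by Steps 2 and 3 at level $r-1$. If $r=0$, take the all-ones mask and $Z'=0$. Put $Z''=\kappa'\circ Z-\kappa\circ Z'$. Then $(Z'',\nabla\Delta_rg)$ is $(r,K)$-tame, and (7) gives
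$$\|(\kappa\kappa')\circ[N,\Delta_rg]-Z''\|=O(1/K).$$
The masks are cheap and the increment is small, so
$$\|[N,\Delta_rg]-(\kappa\kappa')\circ[N,\Delta_rg]\|\le2\operatorname{cost}(\kappa\kappa')\,\|\Delta_rg\|_\infty=O(1/K).$$
This proves (A$_{j+1}$). ∎

### 3.5 Formal Version of Theorem 1.2 and Its Proof

**Lemma 3.6.** For $f\in\mathcal F_D$ and $a>0$, there is a polynomial $z$ of size $O(1+a)$ with $\|z-e^{iaf}\|_\infty\le1/100$.

*Proof.* Choose $r$ with $2^r=O(1+a)$ and $a\|f-f_r\|_\infty\le1/300$. Put $u=e^{iaf_r}$.

Fix $\mu$ as in Section 3.2. By (4) and (B$_D$) with $K=2$, there is a matrix $\tilde N=\kappa\circ N$ with $\|N-\tilde N\|=O(2^r)$ and $\|[\tilde N,f_r]\|=O(1)$. Lemma 3.1 and (2) give
$$|Nu\sqrt\mu|\le1+\|[N,u]\|\le1+2\|N-\tilde N\|+a\|[\tilde N,f_r]\|=O(1+a).$$

Let $d=\lceil C(1+a)\rceil$ for a sufficiently large $C=C(D)$. Write the projection of $u\sqrt\mu$ onto the eigenspaces of $N$ with eigenvalue at most $d$ as $g\sqrt\mu$. Then
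$$\|g-u\|_{L_2(\mu)}\le1/300,\qquad\|g\|_H\le e^d.$$
The minimizing series for $g$ has $|v_j|\le2^{-j/2}e^d$. Truncating it at degree $4d$ changes it by at most $3(e/4)^d\le1/300$ and leaves a polynomial of size at most $4d$.

So for every finitely supported $\mu$, some polynomial $z$ of size at most $4d$ satisfies $\mathbb E_\mu|z-e^{iaf}|\le1/100$. These polynomials form a compact convex set that does not depend on $\mu$. The expectation is convex and continuous in $z$ and linear in $\mu$. By the minimax theorem, one $z$ works for all $\mu$, and in particular for all point masses. ∎

**Theorem 3.7 (Formal version of Theorem 1.2).** For every $D$ there is a constant $C_D$ such that, for all $n$ and all $\epsilon\in(0,1)$, every $f\in\mathcal F_D$ is uniformly within $\epsilon$ of a real polynomial of size at most $C_D/\epsilon$. For the losses of Section 2.3, $\mathcal F_D$ is agnostically learnable, and its nonnegative members are reliably learnable, in time
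$$2^{O((L+1)/\epsilon)}\,\mathrm{poly}(n,b,\log(1/\delta)).$$

*Proof.* Put $a_l=2^l/100$ and $z_0=1$. For $l\ge1$, let $z_l$ be given by Lemma 3.6 with $a=a_l$. Each $z_l$ has size $O(2^l)$ and is within $1/100$ of $e^{ia_lf}$. Write
$$z_l=|z_l|\,e^{i(a_lf+\eta_l)},\qquad|\eta_l|\le1/50,$$
and note that $\eta_0=-a_0f$.

The polynomial $y_l=z_{l+1}\bar z_l^{\,2}$ has size $O(2^l)$ and satisfies $|y_l-1|\le1.01^3-1<1/4$. Its principal argument is $\eta_{l+1}-2\eta_l$. The following sum therefore telescopes:
$$\sum_{l=0}^{m-1}\frac{\operatorname{Im}\log y_l}{a_{l+1}}=\frac{\eta_m}{a_m}-\frac{\eta_0}{a_0}=f+O(2^{-m}).$$

Replace $\log y_l$ by its Taylor polynomial of degree $m-l$ in $y_l-1$. This changes the sum by at most
$$\sum_{l<m}4^{-(m-l)}/a_{l+1}=O(2^{-m}).$$
The $l$-th term now has size $O((m-l)2^l)=O(2^m)$, so the whole sum has size $O(2^m)$. Taking $2^m=\Theta(1/\epsilon)$ proves the first claim. The second follows from Lemma 2.3 after rescaling $\epsilon$. ∎

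For the class $\mathcal N[\sigma_{\rm relu},D,W,M]$, the exponent in the running time becomes $O((L+1)MW^D/\epsilon)$. The exponent in [9, Corollary 4.5] is $((L+1)MW^DD/\epsilon)^D$.

## 4 Hardness of Learning One Neuron

In this section labels lie in $\{\pm1\}$, and the loss is either absolute or squared. We clip hypotheses to $[-1,1]$, which does not increase either loss. The expected losses of $h$ are then $1-\mathbb E[yh]$ and $1-2\mathbb E[yh]+\mathbb Eh^2$. Thus, if a concept $f$ has
$$\mathbb E[yf]\ge4\epsilon\quad\text{and}\quad\mathbb Ef^2\le4\epsilon,\tag{8}$$
every successful hypothesis has $\mathbb E[yh]\ge\epsilon$. We assume throughout that $\epsilon$ is sufficiently small.

### 4.1 The ReLU

**Lemma 4.1.** For every integer $d\ge1$ there is a random pair $(s,y)\in[-1,1]\times\{\pm1\}$ with
$$\mathbb E[ys^j]=0\ \ (0\le j\le d),\qquad\mathbb E[y\,\sigma_{\rm relu}(s)]\ge\frac1{250d},\qquad\mathbb Es^2=O(d^{-2}).$$

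*Proof.* Let
$$G(\theta)=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^4.$$
This is the square of a normalized Fejér kernel. It has degree $2d-2$, its Fourier coefficients are nonnegative, and $\hat G(0)\in[1/(2d),1/d]$. Draw $\theta\in[-\pi,\pi]$ with density proportional to $G$. Put $s=\sin\theta$, and draw $y$ with conditional mean $-\cos4d\theta$.

All frequencies of $G(\theta)\cos4d\theta$ lie between $2d$ and $6d$ in absolute value, which gives the first claim.

The Fourier coefficient of $|\sin\theta|$ at $k$ is $-2/(\pi(k^2-1))$ for even $k$ and zero for odd $k$. Also, $\sum_{k\text{ even}}\hat G(k)=(G(0)+G(\pi))/2\ge1/2$. Since $\sigma_{\rm relu}(s)=(s+|s|)/2$,
$$\mathbb E[y\,\sigma_{\rm relu}(s)]=\frac1{\pi\hat G(0)}\sum_{k\text{ even}}\frac{\hat G(k)}{(4d+k)^2-1}\ge\frac1{72\pi d}.$$
The last claim follows from $G(\theta)\le\min\{1,(\pi/(d\theta))^4\}$. ∎

**Theorem 4.2 (Formal version of Theorem 1.3).** Let $d=\lfloor1/(8000\epsilon)\rfloor$ and $n\ge(2000d)^2$. Consider the functions $\sigma_{\rm relu}(w\cdot x)$ with $|w|\le1$.

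1. Let $\Phi$ map the sphere into the unit ball of a Hilbert space. If each of these functions is uniformly within $\epsilon$ of some $\langle v,\Phi\rangle$ with $|v|\le B$, then $B\ge\epsilon2^{d/2}$.
2. A linear space that contains a uniform $\epsilon$-approximation to each of them has dimension at least $\epsilon^22^d$. The polynomials of degree at most $d$ are not such a space.
3. Learning them agnostically from correlational queries has complexity $\Omega(2^d)$.

*Proof.* Choose $u\in\{0,\pm1\}^n$ with independent coordinates, each zero with probability $1/2$ and otherwise a uniform sign. Define a distribution $\mathcal D_u$ as follows. Draw $(s,y)$ from Lemma 4.1, draw independent signs $z_i$ with means $su_i$, and output $(z/\sqrt n,\,y)$. Let $f_u(x)=\sigma_{\rm relu}(u\cdot x/\sqrt n)$.

Call $u$ *good* if its fraction $\rho$ of nonzero coordinates is at least $1/4$. This has probability at least $3/4$. Given $(s,y)$, the variable $u\cdot z/n$ has mean $\rho s$ and variance at most $1/n$. So for good $u$,
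$$\mathbb E[yf_u]\ge\frac1{1000d}-\frac1{\sqrt n}\ge4\epsilon,\qquad\mathbb Ef_u^2=O(\epsilon^2).$$
In particular, (8) holds.

Let $\phi$ be a scalar or Hilbert-valued function of $z$. Its Fourier expansion on the cube gives
$$\mathbb E_{\mathcal D_u}[y\phi]=\sum_{|S|>d}\mathbb E[ys^{|S|}]\,\hat\phi(S)\prod_{i\in S}u_i.\tag{9}$$
The monomials in $u$ are orthogonal, with second moments $2^{-|S|}$. Hence
$$\mathbb E_u\big|\mathbb E_{\mathcal D_u}[y\phi]\big|^2\le2^{-d}\,\mathbb E_{z\text{ uniform}}|\phi(z)|^2.\tag{10}$$

For good $u$, any uniform $\epsilon$-approximation to $f_u$ has correlation at least $3\epsilon$ with $y$. Taking $\phi=\Phi$ in (10) gives $\frac34(3\epsilon/B)^2\le2^{-d}$, which proves part 1.

For part 2, let $\phi$ list an orthonormal basis for the restriction of the space to the cube, under the uniform measure. Then $\mathbb E|\phi|^2$ is at most the dimension, and each approximation has coefficient norm at most 2. The same calculation gives the dimension bound. By (9), polynomials of degree at most $d$ have zero correlation with $y$.

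For part 3, fix the learner's coins and consider the run in which every query is answered by 0. Its queries and hypothesis do not depend on $u$. By (10) and Markov's inequality, some answer is invalid with probability at most $q2^{-d}/\tau^2$ over $u$. Likewise, the hypothesis has correlation at least $\epsilon$ with probability at most $2^{-d}/\epsilon^2$. Against an oracle that answers 0 whenever it may, the success probability is thus at most
$$1/4+q2^{-d}/\tau^2+2^{-d}/\epsilon^2.$$
For this to reach $2/3$, we need $q/\tau^2=\Omega(2^d)$. ∎

### 4.2 A Fixed Activation That Is Hard for All Statistical Queries

For $j\ge2$, put $n_j=2^{2j+8}$ and $I_j=[2^{-j},2^{1-j}]$. Define
$$\sigma_*(t)=\frac{\sin(2\pi n_jt)}{2\pi n_j}\quad\text{for }t\in I_j,$$
and $\sigma_*(t)=0$ elsewhere. Each piece vanishes at its endpoints, so $\sigma_*$ is 1-Lipschitz. Moreover, $|\sigma_*(t)|\le t^2/(512\pi)$.

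**Theorem 4.3 (Formal version of Theorem 1.4).** Agnostically learning $\{\sigma_*(w\cdot x):|w|\le1\}$ to error $\epsilon$ has statistical query complexity $2^{\Omega(1/\epsilon)}$. This holds in dimension $O(1/\epsilon)$, even if the marginal distribution is known.

*Proof.* Take the largest $j$ for which $a=1/(2\pi n_j)$ is at least $5\epsilon$, and put $m=n_j=\Theta(1/\epsilon)$. Let $t_0=3\cdot2^{-j-1}$ be the midpoint of $I_j$. For uniform $z\in\{\pm1\}^m$ and a set $S\subseteq\{1,\dots,m\}$ of odd size, let
$$x=\Big(\frac z{2\sqrt m},\ \frac12,\ \frac1{\sqrt2}\Big),\qquad w=\Big(\frac{\mathbf 1_S}{2\sqrt m},\ 2t_0,\ 0\Big),\qquad y=\sin\Big(\frac\pi2\sum_{i\in S}z_i\Big).$$
Then $|x|=1$ and $|w|\le1$. The label is $\pm\prod_{i\in S}z_i$, with a sign that depends only on $|S|$.

Put $f=\sigma_*(w\cdot x)$ and $\xi=m^{-1/2}\sum_{i\in S}z_i$, so that $w\cdot x=t_0+\xi/(4\sqrt m)$. If $|\xi|\le32$, then $w\cdot x\in I_j$, and $f=ay$ because $mt_0$ is an integer. Otherwise $|w\cdot x|\le|\xi|/\sqrt m$, and so $|f|\le a\xi^2/256$. Since $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4\le3$,
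$$\mathbb E[yf]\ge a\Big(1-\frac1{1024}-\frac1{256}\Big)\ge4\epsilon,\qquad\mathbb Ef^2\le2a^2.$$
Thus (8) holds.

Choose $S$ uniformly among the $2^{m-1}$ odd sets. Write each query as $\phi_0(x)+y\phi_1(x)$, and answer $\mathbb E\phi_0$. By Parseval's identity, this answer is invalid for at most $\tau^{-2}$ sets $S$. The resulting hypothesis has correlation at least $\epsilon$ for at most $\epsilon^{-2}$ sets. Success with probability $2/3$ therefore requires
$$q/\tau^2+\epsilon^{-2}\ge\tfrac23\,2^{m-1}.\qquad∎$$

**Remark 4.4.** The construction also gives evidence against unrestricted algorithms. Flip each label independently with a constant probability below $1/2$, and reduce $\epsilon$ by a constant factor. A successful hypothesis still has a Fourier coefficient of magnitude $\Omega(1/m)$ at $S$, which the Goldreich–Levin algorithm [8] finds. Any instance of learning parity with noise takes this form after padding, trying both signs of the label, and possibly multiplying the label by $z_1$. A learner running in time $2^{o(1/(\epsilon\log(1/\epsilon)))}n^{O(1)}$ would therefore beat the $2^{O(m/\log m)}$ algorithm of Blum, Kalai and Wasserman [5]. The counting argument in Theorem 4.3 is the standard one for parities [4, 11].

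## 5 Conclusions and Open Problems

On the sphere, a weight-bounded network of any fixed depth needs polynomials of the same order of degree, and of log-weight, as a single ReLU. The resulting bound $2^{\Theta(1/\epsilon)}$ is the limit of uniform approximation by feature maps. For general Lipschitz activations, no statistical query algorithm improves on it.

Two questions remain. First, our constant $C_D$ grows rapidly with $D$, and we do not know whether it must grow at all. Second, the marginal distributions in Theorem 4.2 depend on the hidden vector, so that theorem does not determine the complexity of the ReLU for algorithms that exploit unlabeled data.
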